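# Estimating Class Probabilities from Repeated Labels at the Optimal Polynomial-Time Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a linear classifier is Bayes optimal at every cost ratio, so that every level set of $p(x)=\Pr(y=1\mid x)$ is a halfspace. We determine how well $p$ can be estimated in polynomial time from $T$ examples carrying $r$ independent labels each. For $2\le r\le T^{1/3}$, a new algorithm, "Paired Probing", has squared error $(r^2T)^{-2/5}$ times a polynomial in the size of one input. It needs no Lipschitz constant, margin or distributional assumption, and the inputs may be chosen adversarially. Under the Learning with Errors assumption, no polynomial-time algorithm improves this rate by any power of $T$. Unlimited computation achieves $T^{-2/3}$ from one label per example. To match it, an efficient learner needs about $T^{1/3}$ labels per example, and that many suffice.

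## 1 Introduction

**Background.** The Probing reduction of Langford and Zadrozny [17] estimates class probabilities by training one classifier for each cost ratio. Its squared error is bounded by the average regret of these classifiers. With linear classifiers, Probing is correctly specified exactly when every set $\{x:p(x)>\tau\}$ is a halfspace. Kalai [15] calls such a $p$ a *nested halfspace function*. Examples include logistic models, single-index models with an arbitrary monotone link, probabilistic decision lists, and ratios of linear functions with a positive denominator.

**The Problem.** The guarantee of Probing is conditional, because some algorithm must find classifiers with small regret. For halfspaces with input-dependent noise this is intractable in general, even when the Bayes classifier is linear [7]. So the reduction leaves a basic question open. If linear classifiers answer every bet on the label correctly, can the probabilities be recovered efficiently, and from how much data?

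We answer this question when each example may be labeled $r$ times, as is common with human annotators and repeated assays. The table gives the squared error, omitting factors polynomial in the dimension and the bit length of the inputs. The lower bounds assume Learning with Errors (LWE) and hold up to a factor $T^\delta$ for every $\delta>0$.

| Labels per example | Computation | Squared error |
|---|---|---|
| $1$ | unlimited | at most $T^{-2/3}$ |
| $1$ | polynomial | no polynomial rate |
| $2$, or any larger constant | polynomial | $T^{-2/5}$, tight |
| $2\le r\le T^{1/3}$ | polynomial | $(r^2T)^{-2/5}$, tight |

The last two rows are our main result (Theorems 2 and 6). For an efficient learner, the relevant resource is the number of *pairs* of labels that share an input.

**Solution Sketch.** Probing offers bets on one label. Given a forecast, there is only one fair bet of this kind up to scale, and most inputs may be indifferent to it. Two labels allow a bet on the spread of $p$ as well as on its mean. This gives many fair bets, and each input is nearly indifferent to at most one of them. We show that a linear gambler must then either make money or improve its geometry, and that the geometry can improve only a polynomial number of times. The forecaster prevents the gamblers from making money, so its forecasts must become sharp.

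The exponent comes from a count. At resolution $\sigma$ there are about $1/\sigma$ forecasts, and detecting a spread of $\sigma$ around one of them takes about $1/(r^2\sigma^4)$ examples. Setting $T=1/(r^2\sigma^5)$ gives $\sigma^2=(r^2T)^{-2/5}$. The lower bound shows that every efficient learner has to pay for this detection.

## 2 Related Work

**Probabilistic Concepts.** The learning model with $r=1$ is due to Kearns and Schapire [16]. The closest algorithmic result is Kalai's [15], which learns Lipschitz nested halfspace functions on the unit ball. Lipschitz single-index models have faster specialized algorithms [14]. Our target may be discontinuous, and its halfspaces need only be nested on the data. If the number of labels per example grows with the desired accuracy, one can denoise each example and use linear programming. We know of no earlier guarantee for the full class with a bounded number of labels.

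**Noisy Halfspaces.** Halfspaces are efficiently learnable under uniform label noise [3]. Under bounded input-dependent noise they are learnable up to the noise bound [5], which does not give vanishing regret. Our change of geometry descends from the rescaled perceptron [9]. Rescaling by a second-moment matrix, analyzed through a determinant, comes from linear programming [4, 12].

**Repeated Labels.** The practical value of relabeling is studied in [20]. Pairs or tuples of labels are known to reveal a predictor's own error [13, 1]. We use the same unbiased estimate for a computational purpose.

**Defensive Forecasting.** Choosing forecasts by a minimax argument so that given gamblers cannot profit is a standard idea [10, 22]. It has also been applied to means and higher moments together [11]. It yields calibration, which alone does not imply closeness to $p$. Lemmas 1 and 4 supply that implication, and a grid adapted to the forecast spread gives the rate.

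**Hardness.** Lower bounds for noisy halfspaces hide thin parallel slabs in an unknown direction [6, 18, 7]. Our Lemma 7 borrows two ideas from this literature. Randomizing the spacing of the slabs comes from [6, 7]. Separating two classes by a tiny shift, while a third class imitates their mixture, comes from Diakonikolas, Ma, Ren and Tzamos [8], building on [18]. Their statistical query bound is close in spirit to the case $r=1$ of Theorem 6. For $r\ge2$ the problem is learnable, and the task is to find the exact cost.

Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 proves that its rate is optimal.

## 3 The Paired Probing Algorithm

Let $d\ge2$ and $b\ge1$. Let $X\subset\mathbb Z^d$ be a set of vectors with first coordinate $1$ and all coordinates at most $2^b$ in absolute value. A function $p:X\to[0,1]$ is a nested halfspace function if for every real $\tau$ there is $w_\tau\in\mathbb R^d$ such that, for all $x\in X$,
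$$w_\tau\cdot x>0\ \text{ if }p(x)>\tau,\qquad w_\tau\cdot x<0\ \text{ otherwise}.$$
Strict inequalities lose no generality, since $X$ is finite.

In round $i=1,\dots,T$, an adversary who has seen the past chooses $x_i\in X$. The learner predicts $t_i\in[0,1]$. It then sees $r\ge2$ fresh independent Bernoulli labels with mean $p_i=p(x_i)$.

We write $D=d^2$ and $\phi(x)=x\otimes x\in\mathbb R^D$. Unmarked norms are Euclidean. Set
$$\Phi=d\,4^b,\qquad U=d\,(d!\,2^{bd})^2,\qquad \Lambda=\ln\big(2\Phi(2U+1)\big)=O\big(d(b+\log d)\big).$$
Then $\|\phi(x)\|\le\Phi$ on $X$.

**Basic Observations.** Fix a finest resolution $\sigma_0\le1/2$. A *forecast* is a pair $(t,\sigma)$ with $t\in[0,1]$ and $\sigma\in[\sigma_0,1]$. It asserts that, over the rounds where it is issued, $p_i$ has mean $t$ and variance $\sigma^2-\sigma_0^2$. Two statistics of the labels $y_1,\dots,y_r$ test this assertion:
$$Z=\frac\sigma r\sum_j(y_j-t),\qquad Z'=\frac1{r(r-1)}\sum_{j\ne k}(y_j-t)(y_k-t)+\sigma_0^2-\sigma^2.\tag{1}$$
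If the labels have mean $s$, then $Z$ has mean $\sigma(s-t)$, and the bet $Z'+\beta Z$ has mean
$$B_\beta(s)=(s-t)^2+\beta\sigma(s-t)+\sigma_0^2-\sigma^2 .$$
All these bets are fair when the forecast is correct. Call a forecast *wide* if $\sigma^2\ge2\sigma_0^2$.

**Lemma 1** *(Fair Bets) Fix a wide forecast and an integer $J\ge1$. Let $\beta$ range over $\{j/(2J):0\le j<J\}$.*

*(a) For each $s\in[0,1]$, at most one $\beta$ has $|B_\beta(s)|<\sigma^2/(16J)$.*

*(b) For each $\beta$ there is $u_0\in\mathbb R^D$ with $\|u_0\|\le U$ such that every $u$ within distance $1/(2\Phi)$ of $u_0$ is nonzero and satisfies*
$$B_\beta(p(x))\;u\cdot\phi(x)\ge0\quad\text{for all }x\in X.$$

**Proof:** Put $z=(s-t)/\sigma$. Then $B_\beta(s)=\sigma^2(z^2+\beta z-a)$, where $a=1-\sigma_0^2/\sigma^2\ge1/2$. If $|z|\le1/4$, every bet has $B_\beta(s)\le-5\sigma^2/16$. If $|z|>1/4$, the values of two different bets differ by more than $\sigma^2/(8J)$. This proves (a).

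The quadratic $B_\beta$ has real roots $\tau_1<\tau_2$. Scale $w_{\tau_1}$ and $w_{\tau_2}$ so that $|w_{\tau_j}\cdot x|\ge1$ on $X$. Each then solves a system of linear inequalities with integer coefficients of size at most $2^b$. By Cramer's rule, we may choose solutions with entries at most $d!\,2^{bd}$ in absolute value.

Let $u_0=w_{\tau_1}\otimes w_{\tau_2}$, so that $\|u_0\|\le U$ and
$$u_0\cdot\phi(x)=(w_{\tau_1}\cdot x)(w_{\tau_2}\cdot x).$$
This is at most $-1$ when $\tau_1<p(x)\le\tau_2$, and at least $1$ otherwise. Moving $u_0$ by at most $1/(2\Phi)$ changes it by at most $1/2$. This proves (b). ∎

**The Algorithm.** Each forecast gets a gambler, who stakes linear functions of $\phi(x)$ on $Z$ and $Z'$. Lemma 1 says that a winning linear strategy exists against every wide forecast. There are three obstacles to using this fact.

1. The winning strategy may have an exponentially small margin. Each gambler therefore works in epochs and rescales the feature space after each one.
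2. The gamblers may contradict each other. Probing reconciles its classifiers by sorting. We solve a linear program for a random forecast against which their expected gain is small.
3. Only finitely many forecasts can be kept. We space the means at a distance proportional to $\sigma$, so that there are few coarse forecasts.

**Parameters.** Let
$$\sigma_0=1/\lceil(r^2T)^{1/5}\rceil,\qquad J=60D,\qquad \rho=2^{-21}D^{-3}.$$
The set $\mathcal C$ consists of the forecasts $c=(t_c,\sigma_c)$ where $\sigma_c=\sigma_0(1+\rho)^j\le1$ for an integer $j\ge0$, and $t_c\in[0,1]$ is a multiple of $\rho\sigma_c$. Forecast $c$ has step size and epoch length
$$\eta_c=\rho\min\{1,r^2\sigma_c^2\},\qquad \lambda_c=\lceil1/(\rho\eta_c\sigma_c^2)\rceil .$$
An *epoch* of $c$ is a group of $\lambda_c$ successive rounds among those in which $c$ is issued. The last epoch may be incomplete.

**Learning.** The gambler for $c$ stores an invertible $D\times D$ matrix $A_c$ and a vector $\theta_c\in[-1,1]^{2D+1}$. It represents $x$ by $\hat x=2^kA_c\phi(x)$, where the integer $k$ is chosen so that $1/2<\|\hat x\|\le1$. When $c$ is issued, the gambler gains $\theta_c\cdot g$, where
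$$g=(Z\hat x,\ Z'\hat x,\ Z')\in\mathbb R^{2D+1}.$$

> **Algorithm 1: Paired-Learner**
>
> 1. Set $A_c=I$ and $\theta_c=0$ for all $c\in\mathcal C$.
> 2. For $i=1$ to $T$:
>    - (a) Draw $c$ from Paired-Predictor$(x_i)$, and predict $t_i=t_c$.
>    - (b) Observe the labels and form $g$. Replace $\theta_c$ by $\theta_c+\eta_cg$, clipping each coordinate to $[-1,1]$.
>    - (c) Let $\tilde x$ be $\hat x$ with each coordinate rounded toward zero to a multiple of $1/(JD)$.
>    - (d) If an epoch of $c$ is now complete, let $M$ be the average of $\tilde x\tilde x^{\top}$ over it. Replace $A_c$ by $(I-M/2)A_c$, and reset $\theta_c=0$.

Since $0\preceq M\preceq I$, the matrix $A_c$ stays invertible.

**Prediction.** On input $x$, let $H_c(s)$ be the expected gain of gambler $c$ if $c$ is issued and the labels have mean $s$. By (1),
$$H_c(s)=a_c\,\sigma_c(s-t_c)+a_c'\,\big((s-t_c)^2+\sigma_0^2-\sigma_c^2\big).$$
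The coefficients are computed from $\theta_c$ and $\hat x$, and they satisfy $|a_c|,|a'_c|\le\sqrt D+1\le D$.

> **Algorithm 2: Paired-Predictor** (input $x$)
>
> Return a probability distribution $\pi$ on $\mathcal C$ such that
> $$\sum_c\pi_c\big(H_c(s)-4D\rho\,\sigma_c^2\big)\le0$$
> for every multiple $s$ of $\rho\sigma_0^2$ in $[0,1]$.

Lemma 3 shows that this linear program is feasible.

**Running Time.** The linear program has $\mathrm{poly}(d,r,T)$ variables and constraints, and all numbers are rational. Because of the rounding in step (c), each epoch adds only $O(\log(drT))$ bits to the entries of $A_c$. The total time is therefore $\mathrm{poly}(d,b,r,T)$.

## 4 Analysis of Paired Probing

**Theorem 2** *(Paired Probing Error) Let $2\le r\le T^{1/3}$. For every nested halfspace function $p$ and every adversary,*
$$\mathbb E\,\frac1T\sum_{i=1}^T\big(t_i-p(x_i)\big)^2=O\!\left(d^{27}(b+\log d)\,(r^2T)^{-2/5}\right).$$

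The error is measured against the true probabilities, and nothing is assumed about the performance of a base learner. We have made no attempt to reduce the power of $d$.

The proof uses three lemmas. The first says that the gamblers gain little. The second says that a frequently issued wide forecast offers a large gain. The third uses the fact that the gamblers collect nearly all the gain on offer.

Let $c_i=(t_i,\sigma_i)$ be the forecast of round $i$, and let $\theta_i,\hat x_i,g_i$ be the vectors used in that round. Let $\bar g_i$ be the expectation of $g_i$ given everything that precedes the labels of round $i$. For an epoch $e$, complete or not, put
$$G_e=\sum_{i\in e}g_i,\qquad \bar G_e=\sum_{i\in e}\bar g_i.$$
We track four quantities:
$$\mathcal L=\mathbb E\sum_i(p_i-t_i)^2,\qquad \mathcal S=\mathbb E\sum_i\sigma_i^2,\qquad \mathcal G=\mathbb E\sum_e\|\bar G_e\|_1,\qquad \Omega=\sum_{c\in\mathcal C}\lambda_c\sigma_c^2 .$$

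**Lemma 3** *(Small Gain) The linear program of Algorithm 2 is always feasible, and*
$$\mathbb E\sum_i\theta_i\cdot g_i\le7D\rho\,\mathcal S.$$

**Proof:** Let $s$ be a random point of the grid, with mean $\mu$ and variance $V$. Choose the largest scale $\sigma=\sigma_0(1+\rho)^j$ with $\sigma^2\le V+\sigma_0^2$. Since $V+\sigma_0^2\le1/2$, this scale occurs in $\mathcal C$. Choose $c=(t,\sigma)\in\mathcal C$ with $0\le\mu-t<\rho\sigma$. Then $|\mathbb E\,\sigma(s-t)|\le\rho\sigma^2$, and
$$0\le\mathbb E(s-t)^2+\sigma_0^2-\sigma^2=(V+\sigma_0^2-\sigma^2)+(\mu-t)^2\le3\rho\sigma^2 .$$
Hence $\mathbb E H_c(s)\le4D\rho\sigma^2$. Every distribution of $s$ has such a reply $c$, so the minimax theorem gives a feasible $\pi$.

Each $H_c$ is $3D$-Lipschitz on $[0,1]$. Passing from the nearest grid point to $p_i$ therefore costs at most $3D\rho\sigma_0^2$, and
$$\sum_c\pi_cH_c(p_i)\le7D\rho\sum_c\pi_c\sigma_c^2.$$
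The left side is the conditional expectation of $\theta_i\cdot g_i$ given the past and $x_i$. Summing over $i$ proves the lemma. ∎

**Lemma 4** *(Wide Forecasts Are Exploitable) Let $K=28800D^2$. On every run, if a wide forecast $c$ completes $E$ epochs, then*
$$\lambda_c\sigma_c^2E\le20D\Lambda\,\lambda_c\sigma_c^2+K\sum_e\|\bar G_e\|_1,$$
*where the sum is over those epochs.*

**Proof:** Drop the subscript $c$. We bound $|\det A^{-1}|$ after these epochs from both sides.

Rounding gives $\|\tilde x-\hat x\|\le1/J$ and $1/5\le\|\tilde x\|^2\le1$. So in each epoch $\operatorname{tr}M\ge1/5$, and
$$\det(I-M/2)^{-1}\ge\exp(\operatorname{tr}M/2)\ge\exp(1/10).$$
Therefore
$$\ln|\det A^{-1}|\ge E/10.\tag{2}$$

For the upper bound, call round $i$ *indifferent* to $\beta$ if $|B_\beta(p_i)|<\sigma^2/(16J)$. By Lemma 1(a), some $\beta$ has at most $\lambda E/J$ indifferent rounds in these epochs. Fix this $\beta$, and let $u$ be any vector in the ball given by Lemma 1(b). We follow the length of $A^{-\top}u$.

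Consider one epoch $e$, with $n_e$ indifferent rounds. Let $\hat u$ be the unit vector in the direction of $A^{-\top}u$ during this epoch. Since $\hat u\cdot\hat x_i$ is a positive multiple of $u\cdot\phi(x_i)$, every term $B_\beta(p_i)\,\hat u\cdot\hat x_i$ is nonnegative. Thus
$$\sum_{i\in e}|\hat u\cdot\hat x_i|\le n_e+\frac{16J}{\sigma^2}\,\hat u\cdot\sum_{i\in e}B_\beta(p_i)\hat x_i\le n_e+\frac{16J}{\sigma^2}\|\bar G_e\|_1 .$$
The last step holds because $\sum_{i\in e} B_\beta(p_i)\hat x_i$ is the second block of $\bar G_e$ plus $\beta$ times the first. Also $(\hat u\cdot\tilde x_i)^2\le|\hat u\cdot\tilde x_i|\le|\hat u\cdot\hat x_i|+1/J$, so
$$\hat u^\top M\hat u\le\frac1J+\frac{n_e}\lambda+\frac{16J}{\lambda\sigma^2}\|\bar G_e\|_1 .$$

At the end of the epoch, $A^{-\top}u$ is multiplied by $(I-M/2)^{-1}$. By convexity, $(1-m/2)^{-2}\le1+3m$ for $m\in[0,1]$. So $\ln\|A^{-\top}u\|$ grows by at most $\frac32\hat u^\top M\hat u$. Summing over the epochs gives
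$$\|A^{-\top}u\|\le\exp(\Gamma)\|u\|,\qquad\text{where}\quad\Gamma=\frac{3E}J+\frac{24J}{\lambda\sigma^2}\sum_e\|\bar G_e\|_1 .$$

Apply this to $u_0$ and to $u_0+v/(2\Phi)$ for an arbitrary unit vector $v$, and subtract. We obtain
$$\|A^{-\top}v\|\le2\Phi(2U+1)\exp(\Gamma)=\exp(\Lambda+\Gamma).$$
Hence $\ln|\det A^{-1}|\le D(\Lambda+\Gamma)$. Together with (2) and $J=60D$, this gives
$$\frac E{10}\le D\Lambda+\frac E{20}+\frac{1440D^2}{\lambda\sigma^2}\sum_e\|\bar G_e\|_1,$$
which rearranges to the claim. ∎

**Lemma 5** *(Little Is Left to Exploit)* $\ \mathcal G\le11D\rho\,(\mathcal L+\mathcal S+\Omega)$.

**Proof:** We first bound the second moment of $g_i$. Put $\Delta=p_i-t_i$, and write $y_j-t_i=\Delta+\xi_j$. The $\xi_j$ are independent and centered, with variance $v\le1/4$. Expanding (1) gives
$$\operatorname{Var}Z'=\frac{4\Delta^2v}r+\frac{2v^2}{r(r-1)}\le\frac{\Delta^2}2+\frac1{4r^2}.$$
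The mean of $Z'$ lies in $[-\sigma_i^2,\Delta^2]$, so its square is at most $\Delta^2+\sigma_i^2$. Moreover $\|g_i\|^2\le\sigma_i^2+2Z'^2$. Taking the expectation over the labels,
$$\eta_{c_i}\mathbb E\|g_i\|^2\le\eta_{c_i}\Big(3\Delta^2+3\sigma_i^2+\frac1{2r^2}\Big)\le\rho\,(3\Delta^2+4\sigma_i^2).\tag{3}$$

Now fix an epoch $e$ of $c$, and write $\eta=\eta_c$. Step (b) is projected gradient ascent on a cube [23]. Telescoping the squared distance to the corner $\operatorname{sign}(G_e)$ gives
$$\|G_e\|_1\le\sum_{i\in e}\theta_i\cdot g_i+\frac{2D+1}{2\eta}+\frac\eta2\sum_{i\in e}\|g_i\|^2 .$$
The inequality $|a|\le1/(2\eta)+\eta a^2/2$, applied to each coordinate, gives
$$\|G_e-\bar G_e\|_1\le\frac{2D+1}{2\eta}+\frac\eta2\|G_e-\bar G_e\|^2 .$$

Index the epochs by forecast and serial number, treating those that never start as empty. Whether $i\in e$ is decided before the labels of round $i$ are drawn. So $G_e-\bar G_e$ is a sum of martingale differences, and
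$$\mathbb E\|G_e-\bar G_e\|^2\le\mathbb E\sum_{i\in e}\|g_i\|^2.$$

Add the two $\ell_1$ bounds over all nonempty epochs. We have $(2D+1)/\eta_c\le3D\rho\lambda_c\sigma_c^2$, and each forecast has at most one incomplete epoch. So the constant terms total at most $3D\rho(\sum_i\sigma_i^2+\Omega)$. With Lemma 3 and (3),
$$\mathcal G\le7D\rho\,\mathcal S+3D\rho(\mathcal S+\Omega)+\rho(3\mathcal L+4\mathcal S).$$
Since $D\ge4$, the claim follows. ∎

**Proof of Theorem 2:** Forecasts that are not wide contribute at most $2\sigma_0^2T$ to $\mathcal S$. A wide forecast with $E$ complete epochs is issued at most $\lambda_c(E+1)$ times. By Lemma 4,
$$\mathcal S\le2\sigma_0^2T+(20D\Lambda+1)\Omega+K\mathcal G .$$
The last coordinate of $\bar g_i$ is $(p_i-t_i)^2+\sigma_0^2-\sigma_i^2$, so $\mathcal L\le\mathcal G+\mathcal S$. Hence
$$\mathcal L+\mathcal S\le(2K+1)\mathcal G+4\sigma_0^2T+(40D\Lambda+2)\Omega .$$
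Our choice of $\rho$ gives $11D\rho(2K+1)\le1/2$. Lemma 5 then yields
$$\mathcal L\le8\sigma_0^2T+(80D\Lambda+5)\Omega .$$

It remains to bound $\Omega$. There are at most $2/(\rho\sigma)$ forecasts of scale $\sigma$, and each has $\lambda_c\sigma^2\le2\rho^{-2}(1+(r\sigma)^{-2})$. Summing the geometric series over scales,
$$\Omega\le8\rho^{-4}\big(\sigma_0^{-1}+r^{-2}\sigma_0^{-3}\big).$$
Because $r\le T^{1/3}$, we have $r\sigma_0\le1$, so the second term dominates. Both $\sigma_0^2T$ and $r^{-2}\sigma_0^{-3}$ are $O(T(r^2T)^{-2/5})$. Finally, $D\Lambda\rho^{-4}=O(d^{27}(b+\log d))$. ∎

### 4.1 Independent inputs

Suppose the $x_i$ are independent draws from a fixed distribution. Freeze the state just before a uniformly random round, and let $\hat p(x)=\sum_c\pi_c(x)t_c$. By Jensen's inequality, $\mathbb E(\hat p(x)-p(x))^2$ on a fresh input obeys the bound of Theorem 2.

Thresholding $\hat p$ then solves all the classification problems that Probing creates. If a false positive costs $\tau$ and a false negative costs $1-\tau$, disagreeing with the Bayes rule at $x$ costs $|p(x)-\tau|$. Whenever the classifier $I(\hat p(x)>\tau)$ disagrees with it, this cost is at most $|\hat p(x)-p(x)|$.

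### 4.2 Other models

If the level sets are polynomial threshold functions of fixed degree, we use monomials as features. This covers every rational function of fixed degree with a positive denominator. For several classes, suppose each function $\Pr(y=j\mid x)$ is a nested halfspace function. Running one copy per class estimates the whole probability vector, with the error multiplied by the number of classes.

### 4.3 Unlimited computation

For comparison, we recall the standard covering argument. Rounding $p$ to multiples of $\epsilon$ gives a function determined by $O(1/\epsilon)$ halfspaces. There are $\exp(O(d^2b))$ halfspaces on the integer grid. The aggregating algorithm [21] has squared loss regret $O(\log N)$ against $N$ experts. So one label per example gives error $\epsilon^2+O(d^2b/(\epsilon T))$, which is $O((d^2b/T)^{2/3})$ for the best $\epsilon$.

## 5 Optimality of the Rate

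Let $\Psi$ be a centered Gaussian of variance $n$, rounded to an integer and conditioned to lie in $[-n,n]$. Let $q$ be prime, and draw a secret $s$ from $\Psi^n$. An LWE sample is $(a,\,s\cdot a+e\bmod q)$, where $a$ is uniform in $\mathbb Z_q^n$ and $e\sim\Psi$.

**Assumption (LWE).** *For every polynomially bounded prime $q=q(n)>n^2$, no randomized polynomial-time algorithm distinguishes polynomially many LWE samples from uniform samples with constant advantage.*

This is the usual short-secret form of LWE. It follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors [19, 2].

**Theorem 6** *(No Faster Efficient Rate) Assume LWE. Fix $C,\delta>0$ and a polynomial-time computable integer $r=r(T)$ with $1\le r\le T^{1/3}$ for large $T$. Consider learners that receive $T$ independent examples with $r$ labels each, and whose training and prediction times are $\mathrm{poly}(d,b,T)$. No such learner guarantees*
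$$\mathbb E\big(\hat p(x)-p(x)\big)^2\le(db)^C\,T^{-\delta}\,\big(1+r(r-1)T\big)^{-2/5}\tag{4}$$
*for all $d,b$, all large $T$, all input distributions and all nested halfspace functions.*

The hypothesis $\hat p$ may have any form. For $r\ge2$, the bound matches Theorem 2. For $r=1$, it excludes every polynomial rate.

We first hide a bit in an LWE sample so that it can be read only on a thin slab. We then stack many independent copies of this problem at different probability levels. Each copy receives too few examples for its pairs of labels to help.

### 5.1 Hiding a bit

Let $W=n^2+n$, let $k\ge3$ be an integer, and set $F=Wk$ and $R=Wk^2$. Let $q\ge W^2k^3$ be prime. Represent residues by integers in $(-q/2,q/2)$. Throughout, the variables
$$\omega\in\{0,\dots,R-1\},\qquad f\in\{0,\dots,F-1\},\qquad h\in\{0,1\}$$
are uniform and independent. Put $\alpha=1-\omega/q$.

We *convert* a sample $(a,a')$ into the pair $(z,h)$, where $z=(v,v')$ and
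$$v=\operatorname{round}(\alpha a),\qquad v'=\operatorname{round}(\alpha a')+f+hF.$$
Here $\operatorname{round}(x)=\lfloor x+1/2\rfloor$ in each coordinate. Conversion does not use the secret.

We compare the result with an *ideal* distribution $I_s$ of $(z,h)$. Draw $v$ uniformly from $\mathbb Z_q^n$. Let $j=j(v)$ be the integer with $|s\cdot v+jq|<q/2$, and set
$$v'=s\cdot v+j(q-\omega)+f+hF\cdot I(j=0).$$
Define $L(z)=v'-s\cdot v$, and
$$\kappa_s(z)=\begin{cases}+1&\text{if }F\le L(z)<2F,\\-1&\text{if }0\le L(z)<F,\\0&\text{otherwise.}\end{cases}$$

**Lemma 7** *(Hidden Bit) Let $s\in[-n,n]^n$ be an integer vector.*

*(a) A converted LWE sample is within total variation distance $O(1/k)$ of $I_s$.*

*(b) A converted uniform sample is within $O(1/k)$ of a distribution in which $h$ is uniform and independent of $z$.*

*(c) Under $I_s$, we have $\mathbb E[2h-1\mid z]=\kappa_s(z)$ and $\Pr(\kappa_s(z)\ne0)\ge1/(2W)$.*

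**Proof:** For fixed $\omega$, the map $x\mapsto\operatorname{round}(\alpha x)$ sends the $q$ residues onto an interval of at least $q-R$ residues. So it sends the uniform distribution to one within $R/q$ of uniform. Shifting a uniform residue by $F$, as an integer, changes its distribution by $F/q$. Conditioning on $\omega,a,f$ now proves (b).

For (a), write $a'=s\cdot a+e+j'q$ with $j'$ an integer. Then
$$v'=s\cdot v+j'(q-\omega)+e'+f+hF,$$
where $e'$ is an integer determined by $(a,e,\omega)$, and $|e'|\le\|s\|_1/2+n+1/2\le W$. We reach $I_s$ in four steps.

1. Delete $e'$. Since $f$ is uniform and independent of the other variables, this costs at most $W/F$.
2. Replace $j'$ by $j(v)$. We have $|s\cdot(a-v)+e|\le WR$. So the two agree unless the residue of $s\cdot v$ is within $WR$ of $\pm q/2$. For uniform $v$, that residue is uniform, or is zero if $s=0$. The cost is $O(WR/q+nR/q)$.
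3. Make $v$ uniform and independent of $\omega$. This costs at most $nR/q$.
4. Delete $hF$ when $j\ne0$. Write $F=|j|g+g'$ with $0\le g'<|j|\le W$. Shifting $f-j\omega$ by $F$ amounts to shifting $\omega$ by $\pm g$ and $f$ by $g'$. The cost is at most $F/R+W/F$.

Each cost is $O(1/k)$, which proves (a).

For (c), if $j=0$ then $L=f+hF$, so $\kappa_s(z)=2h-1$. If $j\ne0$ then $L\notin[0,2F)$, and $h$ is independent of $z$.

It remains to bound $\Pr(j=0)$, and we may assume $s\ne0$. Add to $v$ an independent uniform vector $\xi\in[-1/2,1/2]^n$. Then $s\cdot(v+\xi)$ is a sum of independent centered uniform variables. Its density is symmetric and log-concave, hence unimodal, and is supported in $[-Wq/2,Wq/2]$. So it lies in $[-q/4,q/4]$ with probability at least $1/(2W)$. Since $|s\cdot\xi|<q/4$, this event implies $j=0$. ∎

### 5.2 Proof of Theorem 6

Suppose a learner satisfies (4). Given a large $n$, set $d=(n+2)^2+1$ and $b=n$. Define
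$$m=1+r(r-1)T,\qquad N=\lceil2m^{1/5}\rceil,\qquad\epsilon=1/(8N).$$
Then $\epsilon^2\ge m^{-2/5}/576$. So we can take $T\ge W$ to be a fixed power of $n$ for which the right side of (4) is at most $\epsilon^2/(80W)$. Let $k=nT$, and let $q$ be the least prime above $W^2k^3$. All parameters are polynomial in $n$.

**The learning problem.** Draw independent secrets $s_0,\dots,s_{N-1}$, and let $t_\ell=1/4+4\epsilon\ell\in[1/4,3/4]$. To generate an input, draw a uniform block index $\ell$ and draw $z$ from $I_{s_\ell}$. Set
$$x=\big((1,z)\otimes(1,z),\ \ell\big),\qquad p(x)=t_\ell+\epsilon\,\kappa_{s_\ell}(z).$$
The coordinates of $x$ are polynomial in $n$, hence at most $2^b$.

This $p$ is a nested halfspace function. The blocks take values in disjoint intervals that increase with $\ell$, so a threshold splits at most one block $\ell_0$. Within that block, the level set is $\{\kappa=1\}$ or $\{\kappa\ge0\}$. These are the sets where
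$$(L-F+\tfrac12)(2F-\tfrac12-L)\qquad\text{and}\qquad(L+\tfrac12)(L-F+\tfrac12)$$
are respectively positive. Both expressions are linear in $x$ and never vanish. Adding a large multiple of $\ell-\ell_0$ classifies the other blocks correctly. If no block is split, a threshold on $\ell$ suffices.

**The distinguisher.** We are given challenge samples that are either LWE or uniform. Choose a uniform block $\ell^*$, and draw secrets for all other blocks. Generate $T$ training examples as above, with one change. When $\ell=\ell^*$, convert a challenge sample to $(z,h)$, and draw the $r$ labels independently with mean $t_{\ell^*}+(2h-1)\epsilon$.

Run the learner, enforcing its time bounds. Let $\psi(z)$ be $(\hat p(x)-t_{\ell^*})/\epsilon$ clipped to $[-1,1]$, where $x$ is the input of block $\ell^*$ built from $z$. Estimate $\mathbb E[(2h-1)\psi(z)]$ from $nW^2$ fresh converted samples. Answer "LWE" if the estimate exceeds $1/(8W)$.

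**Uniform samples.** By Lemma 7(b), the expectation is $O(1/k)=o(1/W)$ for every $\psi$. By Hoeffding's inequality, we answer "LWE" with probability $o(1)$.

**LWE samples.** Let $s_{\ell^*}$ be the challenge secret. We claim that the simulated training set is close to a genuine one.

By Lemma 7(a), replacing the converted samples by ideal ones costs $O(T/k)=o(1)$. The labels are then correctly distributed, except at points of block $\ell^*$ with $\kappa=0$. There, with $t=t_{\ell^*}$, the genuine and simulated label distributions are
$$P=\mathrm{Ber}(t)^r,\qquad P'=\tfrac12\mathrm{Ber}(t+\epsilon)^r+\tfrac12\mathrm{Ber}(t-\epsilon)^r.$$
Put $\gamma=\epsilon^2/(t(1-t))\le1/(12N^2)$. Since $m\ge r^5/2$, we have $r\gamma\le1/2$. Therefore
$$\chi^2(P'\|P)=\frac{(1+\gamma)^r+(1-\gamma)^r}2-1=\sum_{j\ge1}\binom r{2j}\gamma^{2j}\le r(r-1)\gamma^2.\tag{5}$$
An example falls in block $\ell^*$ with probability $1/N$. So the Kullback–Leibler divergence between the two training sets is at most
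$$\frac TN\,r(r-1)\gamma^2\le\frac m{144N^5}\le\frac1{4608}.$$
By Pinsker's inequality, their total variation distance is at most $1/96$. This proves the claim for every fixed choice of the secrets and of $\ell^*$.

In the genuine experiment, $\ell^*$ is independent of the secrets and the training set. So the learner's expected error on block $\ell^*$ equals its expected overall error, which is at most $\epsilon^2/(80W)$. Clipping does not increase the error. By Markov's inequality, with probability at least $0.9$,
$$\mathbb E_z\big(\psi(z)-\kappa(z)\big)^2\le1/(8W),\tag{6}$$
where $\kappa=\kappa_{s_{\ell^*}}$ and $z$ is drawn from $I_{s_{\ell^*}}$. In the simulation, (6) holds with probability at least $0.9-1/96-o(1)$.

Let $\nu=\mathbb E\kappa^2$, so that $\nu\ge1/(2W)$. When (6) holds, Lemma 7(c) and the Cauchy–Schwarz inequality give
$$\mathbb E[(2h-1)\psi]=\mathbb E[\kappa\psi]\ge\nu-\sqrt{\nu/(8W)}\ge\nu/2\ge1/(4W).$$
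For converted samples, this expectation changes by $O(1/k)=o(1/W)$. So for large $n$ we answer "LWE" with probability at least $0.88$. This contradicts the assumption. ∎

### 5.3 Real-valued responses

The upper bound uses the labels only through the means of the statistics (1) and the moment bound (3). The lower bound uses them only through (5). Both proofs therefore apply to a single response $y=p(x)+\xi$, where $\xi$ is a centered Gaussian of known variance $1/r$ and $1\le r\le T^{1/3}$.

For the algorithm, take
$$Z=\sigma(y-t),\qquad Z'=(y-t)^2-1/r+\sigma_0^2-\sigma^2.$$
The means are unchanged, $\mathbb EZ^2\le2\sigma^2$, and $\operatorname{Var}Z'=4\Delta^2/r+2/r^2$. So (3) holds up to a constant factor, which a smaller $\rho$ absorbs. For the lower bound, (5) becomes $\cosh(r\epsilon^2)-1\le r^2\epsilon^4$, and we take $m=r^2T$. The optimal polynomial-time rate is again $(r^2T)^{-2/5}$.

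## 6 Discussion

When linear classifiers are optimal at all odds, two labels per example make the class probabilities efficiently learnable with no further assumption. Under LWE, the best polynomial-time rate is governed by the number of label pairs, with exponent $2/5$. For a fixed total of $B=rT$ labels, that rate is $(rB)^{-2/5}$. Throughout our range, an efficient learner therefore does better in the worst case by labeling fewer examples more often.

The result is sharp in $T$ and $r$, but the dependence on $d$ is far too large for practice. Reducing it remains open, as do the range $r>T^{1/3}$ and the optimal rate for cross entropy.
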